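# Barrier-Free Bias and Tight Gradient Complexity of SVRG-LD and SAGA-LD for Multimodal Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou, Xu and Gu (2019) proved that SVRG-LD and SAGA-LD sample a smooth dissipative finite sum to accuracy $\epsilon$ in 2-Wasserstein distance with $\widetilde O(n+n^{3/4}/\epsilon^2+n^{1/2}/\epsilon^4)\exp(\widetilde O(d+\gamma))$ gradient evaluations. For the same algorithms and assumptions we prove the bound
$$n+\mathrm{poly}\big(d,\gamma,\log(n/\epsilon)\big)\cdot\Lambda\,\Gamma\min\{\epsilon^{-2},\Gamma^{1/2}\epsilon^{-1}\}.$$
Here $\Gamma$ is the relaxation time of the Langevin diffusion. The quantity $\Lambda\le\Gamma^{1/2}$ adds up the widths of the modes and ignores the barriers between them. It is polynomial in the inverse temperature $\gamma$ in every fixed dimension, and linear in the number of components for mixtures in any dimension. The result follows from a time-uniform, first-order bound on the relative error of expectations, in which $\Gamma$ appears only through its logarithm. A lower bound on double wells shows that the joint dependence on $\Gamma$ and $\epsilon$ is optimal for these algorithms.

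## 1 INTRODUCTION

Let $F=n^{-1}\sum_{i=1}^nf_i$ be a nonconvex function on $\mathbb R^d$. A standard way to sample from $\pi\propto e^{-\gamma F}$ is to discretize the Langevin diffusion
$$\mathrm dX(t)=-\nabla F(X(t))\,\mathrm dt+\sqrt{2/\gamma}\,\mathrm dB(t).\tag{1.1}$$
SVRG-LD and SAGA-LD (Dubey et al., 2016) do this with step size $\eta$ and a variance-reduced estimate of $\nabla F$. Zou et al. (2019) bounded their 2-Wasserstein error when each $f_i$ is smooth and $F$ is dissipative.

If $\pi$ has several modes, the relaxation time $\Gamma$ of (1.1) can be exponential in $d+\gamma$. Existing analyses pay for it twice. The algorithm must simulate the diffusion for a time of order $\Gamma$. Discretization errors are also added up over that time, which forces $\eta$ to be a negative power of $\Gamma$. We show that barriers between modes do not cause the second cost. An error changes the weight of a mode mainly while the chain is crossing a barrier, and crossings are as rare as the relaxation is slow.

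**Our Contributions**

- We bound the relative error of SVRG-LD and SAGA-LD by $\eta\Lambda$ times a polynomial in the problem parameters and in $\log(n\Gamma/\eta)$ (Theorem 4.5). The bound holds at every iteration after a burn-in, for every batch size and epoch length. It needs no third derivatives and no warm start.
- We deduce the gradient complexity stated in the abstract (Corollary 4.6). In the notation of Zou et al. (2019) it is at most $n+\widetilde O(1/\epsilon)\exp(O(d+\gamma))$.
- We prove that both algorithms need $\Omega(\gamma^{-1}\Gamma\min\{\epsilon^{-2},\Gamma^{1/2}\epsilon^{-1}\})$ iterations on asymmetric double wells, however they are tuned (Theorem 4.9).

**Notation** We write $|\cdot|$ for the Euclidean and operator norms, $\mathbb B(r)$ for the closed ball of radius $r$ about the origin, and $\mu(f)=\int f\,\mathrm d\mu$. We put $\|f\|_\infty=\sup|f|$ and $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. The 2-Wasserstein distance is $\mathcal W_2$. The Poincaré constant $C_P(\nu)$ is the least $C$ such that $\mathrm{Var}_\nu f\le C\nu(|\nabla f|^2)$ for all bounded locally Lipschitz $f$; a finite measure is normalized first. The letters $c,C$ denote positive constants, which are universal unless stated otherwise.

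## 2 RELATED WORK

Raginsky et al. (2017) compared stochastic gradient Langevin dynamics (SGLD) with (1.1) through Girsanov's theorem. Zou et al. (2019) carried this method over to SVRG-LD and SAGA-LD, and their error bound grows with the number of iterations. Kinoshita and Suzuki (2022) removed that growth for SVRG-LD, following Vempala and Wibisono (2019). Under a log-Sobolev inequality with constant $\alpha$, they reach KL divergence $\delta$ with $\widetilde O((n+d\sqrt n/\delta)\gamma^2M^2/\alpha^2)$ gradients, where $M$ is the smoothness constant. These are the closest earlier results, and Table 1 compares them with ours. Rásonyi (2026) studies the ergodicity of SAGA-LD, and Sahin et al. (2026) study variance reduction without dissipativity.

**Table 1:** Gradient complexity in $\mathcal W_2$ for smooth dissipative finite sums, up to factors polynomial in $d,\gamma,\log(n/\epsilon)$. The Poincaré and log-Sobolev constants agree up to such factors (Zou et al., 2019, Appendix D.4). The powers of $\Gamma$ in the first row are read from the proofs in that paper. The second row uses Talagrand's inequality.

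| Source | Algorithms | Gradient complexity |
|---|---|---|
| Zou et al. (2019) | SVRG-LD, SAGA-LD | $n+n^{3/4}\Gamma^{5/2}\epsilon^{-2}+n^{1/2}\Gamma^4\epsilon^{-4}$ |
| Kinoshita and Suzuki (2022) | SVRG-LD | $n\Gamma^2+n^{1/2}\Gamma^3\epsilon^{-2}$ |
| Corollary 4.6, any $d$ | SVRG-LD, SAGA-LD | $n+\Lambda\min\{\Gamma\epsilon^{-2},\Gamma^{3/2}\epsilon^{-1}\}$, with $\Lambda\le\Gamma^{1/2}$ |
| Corollary 4.6, fixed $d$ | SVRG-LD, SAGA-LD | $n+\min\{\Gamma\epsilon^{-2},\Gamma^{3/2}\epsilon^{-1}\}$ |
| Theorem 4.9, lower bound | SVRG-LD, SAGA-LD | $n+\min\{\Gamma\epsilon^{-2},\Gamma^{3/2}\epsilon^{-1}\}$ |

For Langevin Monte Carlo (LMC) and SGLD, Mou et al. (2022) and Li and Wang (2022) obtain errors of first order in $\eta$ under additional smoothness. Zou et al. (2021) give a conductance analysis from a warm start. In all the long-time bounds that we know for these methods, the bias carries a power of a global mixing constant.

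Other samplers make different trade-offs. Chen et al. (2026) add a rejection step and reach high accuracy in total variation with $\widetilde O(n+\kappa_{\rm LS}(\sqrt{nd}+n^{2/3}d^{1/3}))$ gradients, where $\kappa_{\rm LS}$ is the log-Sobolev condition number. They also give high-accuracy bounds for light-tailed stochastic gradients. Our bound has no power of $n$ multiplying $\Gamma$, but Theorem 4.9 shows that SVRG-LD and SAGA-LD cannot match their dependence on $\epsilon$. He and Zhang (2025) avoid $\Gamma$ by a grid search whose cost is exponential in $d$. Chak (2024) shows that under dissipativity every algorithm needs exponentially many evaluations in $d$ in the worst case.

Our result has a finite-state counterpart. Small relative changes in the transition probabilities of a finite Markov chain cause small relative changes in its stationary law, whatever its spectral gap (O'Cinneide, 1993; Thiede et al., 2015). Mixture decompositions were used to study mixing by Madras and Randall (2002) and Lee et al. (2018); we use them to study bias. The proofs adapt four classical tools:

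- the truncation estimate of Boccardo and Gallouët (1989);
- the interpolation argument of Stein (1970);
- Duhamel expansions of Euler densities (Konakov and Mammen, 2002; Jourdain and Menozzi, 2024);
- the weak error expansion of Talay and Tubaro (1990).

## 3 REVIEW OF SVRG-LD AND SAGA-LD

Both algorithms start at $X_0=0$ and associate a reference point $Y_{k,i}$ with each component, with $Y_{0,i}=0$. At step $k$ they draw a uniform subset $I_k\subset\{1,\dots,n\}$ of size $B$ and a vector $\xi_k\sim N(0,I)$, independently of each other and of the past. They then set
$$\widetilde\nabla_k=\frac1B\sum_{i\in I_k}\big(\nabla f_i(X_k)-\nabla f_i(Y_{k,i})\big)+\frac1n\sum_{i=1}^n\nabla f_i(Y_{k,i}),$$
$$X_{k+1}=X_k-\eta\widetilde\nabla_k+\sqrt{2\eta/\gamma}\,\xi_k.$$
They differ only in the reference points.

- **SVRG-LD** with epoch length $m$ uses $Y_{k,i}=X_{m\lfloor k/m\rfloor}$.
- **SAGA-LD** uses $Y_{k+1,i}=X_k$ for $i\in I_k$, and $Y_{k+1,i}=Y_{k,i}$ otherwise.

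With $B=1$ and $m=n$, running $k$ steps of either algorithm takes at most $n+3k$ component gradients. With $B=n$, both reduce to LMC.

## 4 MAIN THEORY

We keep the two assumptions of Zou et al. (2019).

**Assumption 4.1 (Smoothness).** Every $\nabla f_i$ is $M$-Lipschitz.

**Assumption 4.2 (Dissipativity).** For some $a,b>0$, the inequality $\langle\nabla F(x),x\rangle\ge b|x|^2-a$ holds on $\mathbb R^d$.

We use the dimensionless quantities
$$\kappa=M/b\ge1,\qquad D=d+\gamma a,\qquad h=M\eta,\qquad\Gamma(\nu)=\max\{1,\gamma MC_P(\nu)\},\qquad\Gamma=\Gamma(\pi).$$

**Definition 4.3 (Total width).** For $r>0$, let
$$\Lambda(r)=\inf\sum_jc_j\sqrt{\Gamma(\nu_j)}.$$
The infimum is over finite families of numbers $c_j>0$ and nonzero measures $\nu_j\le\pi$ such that $\sum_jc_j\nu_j\ge\pi$ on $\mathbb B(r/\sqrt{\gamma M})$.

The function $\Lambda$ is nondecreasing and at least $1$. The pieces $\nu_j$ need not overlap, and their masses play no role.

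**Proposition 4.4.** Under Assumptions 4.1 and 4.2, for every $r>0$:

1. $\Lambda(r)\le\sqrt\Gamma$, and $\Gamma\le e^{C\kappa D}$.
2. If $\pi$ is a mixture of $\pi_1,\dots,\pi_N$ with any weights, then $\Lambda(r)\le\sum_j\sqrt{\Gamma(\pi_j)}$.
3. $\Lambda(r)\le e^d(1+2r/\sqrt d)^d$.

### 4.1 Convergence Guarantee for SVRG-LD and SAGA-LD

**Theorem 4.5.** There are universal constants $C_1,C_2,C_3$ with the following property. Under Assumptions 4.1 and 4.2, run SVRG-LD or SAGA-LD with any $B$ and $m$ and with $h\le1$. Put
$$p=C_1\big(D\log(2\kappa/h)+\log(n\Gamma)\big),\qquad R=12\sqrt{\kappa p},\qquad\theta=C_2\,h\,\Lambda(2R)\,R^{17}.$$
If $\theta\le1$, then for every $k\ge500\,\Gamma R^4/h$ and every bounded measurable $f$,
$$|\mathbb Ef(X_k)-\pi(f)|\le\theta\,\pi(|f|)+(h/\Gamma)^{10}\|f\|_\infty.\tag{4.1}$$
For these $k$, the total variation error is at most $\theta$, and
$$\mathcal W_2(\mathrm{law}(X_k),\pi)\le\frac{C_3}{\sqrt{\gamma M}}\min\big\{R\sqrt\theta,\ \sqrt\Gamma\,\theta\big\}.\tag{4.2}$$

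Choosing the step size gives the gradient complexity.

**Corollary 4.6.** Fix $M,a,b$, and let $\gamma\ge1$ and $\epsilon\in(0,1]$. There are constants $\bar c,\bar C$, depending only on $M,a,b$, such that the following holds. Set
$$\bar R=\bar C(d+\gamma)\log(2n/\epsilon),\qquad\Lambda=\Lambda(2\bar R),\qquad h=\frac{\bar c\max\{\epsilon^2,\epsilon/\sqrt\Gamma\}}{\Lambda\bar R^{19}},$$
and take $B=1$ and $m=n$. Then both algorithms reach $\mathcal W_2$ error $\epsilon$ within
$$T_g=n+O\big(\bar R^{23}\,\Lambda\,\Gamma\min\{\epsilon^{-2},\Gamma^{1/2}\epsilon^{-1}\}\big)$$
gradient evaluations, and every later iterate has the same guarantee.

**Remark 4.7.** The step size can be polynomial even when mixing is exponentially slow. In fixed dimension this follows from Proposition 4.4(3). For an example in high dimension, let $n=\gamma=1$, and let $\pi$ be a mixture of $N$ Gaussians with identity covariance and means of norm at most $\rho$, where $\rho\ge1$. One can take $M=\rho^2$, $b=1/2$ and $a=\rho^2/2$, and then $\Lambda\le N\rho$. The total variation bias is at most $\eta N\,\mathrm{poly}(d,\rho,\log(1/\eta))$, although $\Gamma$ can be $e^{\Omega(\rho^2)}$.

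**Remark 4.8.** We have not optimized the powers of $R$. When $\Gamma$ is small, the bound of Kinoshita and Suzuki (2022) has the better polynomial dependence on $d$. Our gains are in $n$, $\epsilon$ and $\Gamma$.

### 4.2 Lower Bound for SVRG-LD and SAGA-LD

Call $F\in C^\infty(\mathbb R)$ an *asymmetric double well* if:

- $|F''|\le1$, and $F''$ is a positive constant near each of $\pm\infty$;
- its critical points are exactly $0<y_1<y_2$, and all three are nondegenerate;
- $F(0)=F(y_2)=0$ and $F''(0)\ne F''(y_2)$.

With $f_i=F$ for all $i$, Assumptions 4.1 and 4.2 hold. Muckenhoupt's criterion and Laplace's method give $\Gamma\asymp e^{\gamma F(y_1)}$ as $\gamma\to\infty$; see also Menz and Schlichting (2014).

**Theorem 4.9.** Let $F$ be an asymmetric double well and let all $f_i=F$. There are $c,\gamma_0>0$, depending only on $F$, such that the following holds for $\gamma\ge\gamma_0$ and $0<\epsilon\le\gamma^{-62}$. Run SVRG-LD or SAGA-LD with any $\eta,B,m$. If $\mathcal W_2(\mathrm{law}(X_j),\pi)\le\epsilon$ for all $j\ge k$, then
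$$k\ge c\,\gamma^{-1}\,\Gamma\min\{\epsilon^{-2},\Gamma^{1/2}\epsilon^{-1}\}.$$

Both algorithms also spend $n$ evaluations at initialization. On these targets, Corollary 4.6 is therefore tight up to a polynomial in $\gamma$ and $\log(n/\epsilon)$. In particular, the change of rate at $\epsilon\approx\Gamma^{-1/2}$ is a property of the algorithms.

## 5 CONCLUSIONS AND FUTURE WORK

The relaxation time determines how long SVRG-LD and SAGA-LD must run, while the total width of the modes controls their relative bias. Separating the two gives a gradient complexity that is additive in $n$, with optimal dependence on $\Gamma$ and $\epsilon$ for these algorithms. We do not know whether the linear dependence on $\Lambda$ is necessary in high dimension. It also remains to find the correct polynomial factors in $d$ and $\gamma$.

## A Proof of the Main Results

Throughout the appendices we multiply all positions by $\sqrt{\gamma M}$ and keep the names $X_k,Y_{k,i},\pi$. Put $V(x)=\gamma F(x/\sqrt{\gamma M})$ and $A=\gamma a$. Then $\pi\propto e^{-V}$, $\Gamma(\nu)=\max\{1,C_P(\nu)\}$, and $\nabla V$ is $1$-Lipschitz. Moreover,
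$$\langle\nabla V(x),x\rangle\ge|x|^2/\kappa-A,\qquad|\nabla V(x)|\le|x|+2\sqrt A.$$
The second bound follows by evaluating the first at $x=-\nabla V(0)/2$. Integration by parts gives
$$\pi(|x|^{r+2})\le\kappa(D+r)\,\pi(|x|^r)\qquad(r\ge0).\tag{A.1}$$

Let $\mathcal F_k$ be generated by $(I_l,\xi_l)_{l<k}$. The iteration becomes
$$X_{k+1}=X_k-h\nabla V(X_k)-h\zeta_k+\sqrt{2h}\,\xi_k,$$
where
$$\mathbb E[\zeta_k\mid\mathcal F_k]=0,\qquad|\zeta_k|\le\frac1B\sum_{i\in I_k}|X_k-Y_{k,i}|+\frac1n\sum_{i=1}^n|X_k-Y_{k,i}|.\tag{A.2}$$
Let $P_t$ be the Markov semigroup generated by $\mathcal L=\Delta-\langle\nabla V,\nabla\rangle$. It is self-adjoint on $L^2(\pi)$. Let $\varphi_t$ be the density of $N(0,2tI)$, and put $\psi_t=\varphi_{(1+1/d)t}$.

### A.1 Proof of Theorem 4.5

We use four lemmas, proved in Appendix C. The first confines the iterates and the reference points.

**Lemma A.1.** If $r\ge2$ and $32\kappa rh\le1$, then $\|X_k\|_r^2$ and $\|Y_{k,i}\|_r^2$ are at most $8\kappa(D+r)$ for all $k,i$.

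The second compares densities over a short block of steps. It allows the gradient noise to depend on the entire past.

**Lemma A.2.** There is a universal $c_0\in(0,1/4]$ with the following property. Let $G\ge1$, and let $\beta:\mathbb R^d\to\mathbb R^d$ be $1$-Lipschitz with $|\beta|\le G$. Let $(U_i)$ be adapted to a filtration $(\mathcal G_i)$, with $U_0=0$ and
$$U_{i+1}=U_i+h\big(\beta(U_i)+\zeta_i\big)+\sqrt{2h}\,\xi_i.$$
Assume that $|\zeta_i|\le G$, that $\mathbb E[\zeta_i\mid\mathcal G_i]=0$, and that $\xi_i\sim N(0,I)$ is independent of $(\mathcal G_i,\zeta_i)$. Let $q_i$ be the density of $U_i$. Let $\bar q_t$ be the density at time $t$ of $\mathrm dZ=\beta(Z)\,\mathrm dt+\sqrt2\,\mathrm dB$ started at $0$. If $N\ge1$ and $s=Nh\le c_0/(dG^2)$, then
$$q_N\le C\psi_s,\qquad|q_N-\bar q_s|\le ChGd^{5/2}s^{-1/2}\log(eN)\,\psi_s.$$

The third is the key estimate. It involves no spectral gap of $\pi$, and its right side has only a logarithmic integral in time. For $L\ge2$, define
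$$\mathcal T_L=\{f:\ \pi(|f|)\le1,\ \|f\|_\infty\le e^L\}.$$
This class is preserved by $P_t$.

**Lemma A.3.** For $f\in\mathcal T_L$, $0<t\le e^L$ and $r>0$,
$$\int_{\mathbb B(r)}|\nabla P_tf|\,\mathrm d\pi\le\frac{C\Lambda(r)L^2}{t}.$$

The last converts relative error into distances.

**Lemma A.4.** With the parameters of Theorem 4.5, let $\rho\ll\pi$ be a probability measure with $\rho(|x|^4)\le R^4$. If $\rho$ satisfies (4.1) in place of $\mathrm{law}(X_k)$, then its total variation distance from $\pi$ is at most $\theta$, and $\mathcal W_2(\rho,\pi)\le C\min\{R\sqrt\theta,\sqrt\Gamma\theta\}$.

*Proof of Theorem 4.5.* Lemma A.3 controls errors averaged under $\pi$. To use it, we keep the law of the chain below a multiple of $\pi$ by discarding events of small probability. We then show that this multiple can be halved repeatedly.

**Step 1: parameters.** Choose $C_1$ large, and then $C_2$ large. Then $R$ exceeds any prescribed constant, $d\log(e/h)\le p\le R^2$, and $h\le R^{-17}/C_2$. Write $\Lambda=\Lambda(2R)$, and set
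$$G=4R,\qquad L=20R^2,\qquad N=\Big\lfloor\frac{c_0}{dG^2h}\Big\rfloor,\qquad s=Nh,$$
$$J=\lceil2L\Gamma/s\rceil,\qquad E=\lceil12R^2\rceil,\qquad K=N\big(1+(E-1)J\big).$$
We have $s\ge c_0/(2dG^2)$ and $Kh\le500\Gamma R^4$. Hence $K\le k$ and $K\le\Gamma/h^2\le e^{R^2}$.

We study the last $K$ steps, divided into blocks at the times $k_j=k-K+jN$. By Lemma A.1 with $r=p$ and Markov's inequality, each $X_l$ and each $Y_{l,i}$ lies outside $\mathbb B(R)$ with probability at most $e^{-p}$.

**Step 2: one block.** Let $\mathcal A_0$ be the event that $X_{k_0}$ and all $Y_{k_0,i}$ lie in $\mathbb B(R)$. For deterministic Borel sets $S_j$, chosen recursively below, put
$$\mathcal A_{j+1}=\mathcal A_j\cap\{|X_l|\le R\text{ for }k_j<l\le k_{j+1}\}\cap\{X_{k_{j+1}}\notin S_{j+1}\}.$$
Define the sub-probability measures $\mu_j=\mathbb P(\mathcal A_j,\ X_{k_j}\in\cdot\,)$.

Let $\beta=-\nabla V\circ\Pi$, where $\Pi$ is the projection onto $\mathbb B(2R)$. On $\mathcal A_j$, run an auxiliary chain from $X_{k_j}$ for $N$ steps, with drift $\beta$ and the same Gaussian vectors. Its gradient noise at step $l$ is $-\zeta_l$ if $X_{k_j},\dots,X_l$ all lie in $\mathbb B(R)$, and zero otherwise. By (A.2), this noise is conditionally centered and bounded by $G$.

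Let $\hat\mu_{j+1}$ be the law of the endpoint of this chain on $\mathcal A_j$. It does not depend on $S_{j+1}$, and it has the same mass as $\mu_j$. The two chains agree on $\mathcal A_{j+1}$, so $\mu_{j+1}\le\hat\mu_{j+1}$.

From a point of $\mathbb B(R)$, the diffusion with drift $\beta$ leaves $\mathbb B(2R)$ before time $s$ with probability at most $2de^{-R^2/(16ds)}\le e^{-3L}$. Here we used $Gs\le R/2$ and the maximal inequality for each Brownian coordinate. Until that exit it agrees with the Langevin diffusion. Likewise, $\int_{|z|>R}\psi_s\le e^{-3L}$.

Apply Lemma A.2 conditionally on $\mathcal F_{k_j}$, and use $\int(q_N-\bar q_s)=0$. For bounded $u$ this gives
$$|\hat\mu_{j+1}(u)-\mu_j(P_su)|\le\delta\,\mu_j(\mathcal Du)+2e^{-3L}\|u\|_\infty,\tag{A.3}$$
where
$$\delta=ChR^2d^3\log(e/h),\qquad\mathcal Du(x)=\mathbf 1_{\{|x|\le R\}}\int\psi_s(z)\,|u(x+z)-u(x)|\,\mathrm dz.$$

**Step 3: summing the errors.** The function $V$ is $G$-Lipschitz on $\mathbb B(2R)$. Thus the density of $\pi$ satisfies $\pi(x)\le e^{G|z|}\pi(x+vz)$ for $|x|,|z|\le R$ and $v\in[0,1]$. Since $G^2ds\le c_0$, we also have $\int\psi_se^{G|z|}\le C$ and $\int\psi_s|z|e^{G|z|}\le C\sqrt{ds}$. It follows that
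$$\pi(\mathcal Du)\le C\pi(|u|)+2e^{-3L}\|u\|_\infty.$$
For $u\in C^1$, integration along the segment from $x$ to $x+z$ also gives
$$\pi(\mathcal Du)\le C\sqrt{ds}\int_{\mathbb B(2R)}|\nabla u|\,\mathrm d\pi+2e^{-3L}\|u\|_\infty.$$

Let $f\in\mathcal T_L$. Use the first bound for $f$, and the second bound with Lemma A.3 for $P_{vs}f$, $v\ge1$. Since $Je^{-2L}\le e^{-L}\le h$,
$$\sum_{v=0}^{J-1}\pi(\mathcal DP_{vs}f)\le C+C\sqrt{d/s}\,\Lambda L^2(1+\log J)\le C\Lambda dR^7.$$

Now suppose that $H\ge1$, that $0<j-i\le J$, and that $\mu_l\le4H\pi$ for $i\le l<j$. Put $u_l=P_{(j-l)s}f$. Summing (A.3) for the pairs $\hat\mu_{l+1}(u_{l+1})$ and $\mu_l(u_l)$ yields
$$\Big|\hat\mu_j(f)-\mu_i(u_i)+\sum_{i<l<j}(\hat\mu_l-\mu_l)(u_l)\Big|\le CHh\Lambda R^9d^4\log(e/h)\le\frac{H\theta}{32}.\tag{A.4}$$
If $f\ge0$, the sum on the left is nonnegative.

Suppose in addition that $\mu_i\le H\pi$ and $j=i+J$. The Poincaré inequality gives
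$$|\mu_i(u_i)-\mu_i(1)\pi(f)|\le H\|P_{Js}f-\pi(f)\|_{L^2(\pi)}\le He^{-L}.\tag{A.5}$$

**Step 4: domination by $\pi$.** We use the following fact. If $\mu\ll\pi$ and $\mu(f)\le T$ for all nonnegative $f\in\mathcal T_L$, then
$$\mu(S)\le Te^{-L},\qquad\text{where }S=\{\mathrm d\mu/\mathrm d\pi>2T\}.\tag{A.6}$$
Indeed, if $\pi(S)\ge e^{-L}$, then $f=\mathbf 1_S/\pi(S)$ contradicts the hypothesis. So $\pi(S)<e^{-L}$, and $f=e^L\mathbf 1_S$ proves (A.6).

Take $S_1=\emptyset$. By Lemma A.2, the Lebesgue density of $\mu_1$ is at most $Ch^{-d/2}\le e^{R^2}$. The ball $\mathbb B(R)$ has volume at most $e^{R^2+d}$ and, by (A.1), $\pi$-mass at least $1/2$. The oscillation of $V$ on it is at most $4R^2$. So the density of $\pi$ is at least $e^{-7R^2}$ there, and $\mu_1\le e^{8R^2}\pi\le2^E\pi$.

Divide the remaining blocks into $E-1$ phases of $J$ blocks, with $H=2^E,2^{E-1},\dots,4$ in turn. We arrange by induction that $\mu_i\le H\pi$ at the first index $i$ of each phase.

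- For $i<j<i+J$, (A.4) gives $\hat\mu_j(f)\le H+H/32\le2H$ for nonnegative $f\in\mathcal T_L$. Choose $S_j$ by (A.6) with $T=2H$. Then $\mu_j\le4H\pi$, so (A.4) applies at the next index.
- For $j=i+J$ and $H\ge8$, (A.4) and (A.5) give $\hat\mu_j(f)\le1+H/16\le H/4$. Choose $S_j$ by (A.6) with $T=H/4$. Then $\mu_j\le(H/2)\pi$, as the next phase requires.
- At the end of the last phase, take $S_j=\emptyset$.

The total discarded probability $\alpha$ satisfies
$$\alpha\le(n+K+1)e^{-p}+K\,2^{E+1}e^{-L}\le\tfrac14(h/\Gamma)^{10},$$
because $K\le\Gamma/h^2$, $2^{E+1}e^{-L}\le e^{-p}$ and $p\ge C_1\log(2n\Gamma/h)$.

**Step 5: conclusion.** Apply (A.4) and (A.5) to the whole last phase, where $H=4$, with $f\in\mathcal T_L$ of either sign. Three corrections arise:

- the measures $\hat\mu_l-\mu_l$, for $i<l\le j$, have total mass at most $\alpha$;
- the number $1-\mu_i(1)$ is at most $\alpha$;
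- the nonnegative measure $\mathrm{law}(X_k)-\mu_j$ has mass $\alpha$.

Therefore
$$|\mathbb Ef(X_k)-\pi(f)|\le\theta/8+4e^{-L}+3\alpha\|f\|_\infty\le\theta+3\alpha\|f\|_\infty.$$
For a general bounded $f$, divide by $\max\{\pi(|f|),e^{-L}\|f\|_\infty\}$ and use $e^{-L}\le\frac14(h/\Gamma)^{10}$. This proves (4.1). Lemmas A.1 and A.4 give the other claims after undoing the rescaling. ∎

### A.2 Proof of Theorem 4.9

Here constants may depend on $F$, and $\gamma$ is large. We take $M=1$. Both algorithms coincide with LMC, whose kernel we denote by $Q$. We may therefore apply Theorem 4.5 with $n=1$.

Put $x_i=\sqrt\gamma\,y_i$ and $\bar\epsilon=\sqrt\gamma\,\epsilon$. Let $f$ be the translate of a fixed smooth nondecreasing function such that $f=0$ on $(-\infty,x_1]$ and $f=1$ on $[x_1+1,\infty)$. Let $I=[x_1-1,x_1+2]$. Laplace's method gives
$$\int e^{-V}\asymp1,\qquad\pi(I)\le C/\Gamma,\qquad\pi(x^2)\le C\gamma,\qquad\min\{\pi(f),\pi([0,1]),\pi(V'^2)\}\ge c.$$
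The next lemma shows that the weights of the wells are wrong at first order.

**Lemma A.5.** If $h\le\gamma^{-30}$, then $\mathrm{law}(X_k)$ converges in total variation to an invariant law $\pi_h$. This law satisfies (4.1) with $\theta\le\sqrt h$, and $|\pi_h(f)-\pi(f)|\ge ch$.

*Proof of Theorem 4.9.* **Step 1: large steps fail.** The kernel $Q$ is $(1+h)$-Lipschitz in $\mathcal W_2$. Accuracy at steps $k$ and $k+1$ therefore gives $\mathcal W_2(\pi Q,\pi)\le(2+h)\bar\epsilon$. Since $\pi(xV')=1$,
$$(\pi Q)(x^2)=\pi(x^2)+h^2\pi(V'^2).$$
The distance $\mathcal W_2$ dominates the difference of root second moments. Hence $c\min\{h,h^2/\sqrt\gamma\}\le(2+h)\bar\epsilon$. This rules out $h\ge1$, and then gives $h^2\le C\gamma\epsilon$. So $h\le\gamma^{-30}$, and Lemma A.5 applies.

**Step 2: the bias limits the step size.** By lower semicontinuity, $\mathcal W_2(\pi_h,\pi)\le\bar\epsilon$. Couple $X\sim\pi_h$ and $X'\sim\pi$ optimally. If $X'\notin I$ and $|X-X'|<1$, then $f(X)=f(X')$. Thus
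$$ch\le C\,\mathbb E\big[|X-X'|\mathbf 1_{\{X'\in I\}}\big]+\mathbb P(|X-X'|\ge1)\le C\bar\epsilon/\sqrt\Gamma+\bar\epsilon^2.\tag{A.7}$$

**Step 3: crossing takes time $\Gamma$.** We have $|V'(x)|\le|x-x_1|$. On $I$, Taylor's formula gives $|Qf-f|\le Ch$. Outside $I$, a change in $f$ requires $\sqrt{2h}|\xi|\ge1/2$, so $|Qf-f|\le2e^{-1/(16h)}\le h/\Gamma$. By (4.1), $\pi_h(I)\le C/\Gamma$ and $\pi_h([0,1])\ge c$. In particular, $\pi_h(|Qf-f|)\le Ch/\Gamma$.

Run a stationary chain $(Z_j)$ with the same Gaussian variables as $(X_j)$, with $Z_0$ independent of them. The map $x\mapsto x-hV'(x)$ is increasing, so $X_j\le Z_j$ whenever $Z_0\ge0$. Since $f=0$ on $[0,1]$,
$$\pi_h([0,1])\,\mathbb Ef(X_k)\le\mathbb E\big[\mathbf 1_{\{Z_0\in[0,1]\}}f(Z_k)\big]\le k\,\pi_h(|Qf-f|)\le Ckh/\Gamma.$$
On the other hand, $\mathbb Ef(X_k)\ge\pi(f)-C\bar\epsilon\ge c$. Hence $kh\ge c\Gamma$. Combining this with (A.7) proves the theorem. ∎

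## B Proof of Proposition 4.4 and Corollary 4.6

*Proof of Proposition 4.4.* If $\pi=\sum_jw_j\pi_j$, take $\nu_j=w_j\pi_j$ and $c_j=1$. This proves (2), and the case $N=1$ gives $\Lambda\le\sqrt\Gamma$.

The bound on $\Gamma$ follows the argument of Raginsky et al. (2017). For $W=e^{|x|^2/(4\kappa)}$ we have $\mathcal LW/W\le D/(2\kappa)-|x|^2/(4\kappa^2)$. With $r_0^2=4\kappa D$, this gives $\mathcal LW\le-\lambda W+\lambda'\mathbf 1_{\mathbb B(r_0)}$, where $\lambda=D/(2\kappa)$ and $\lambda'=De^D/\kappa$. By Bakry et al. (2008),
$$C_P(\pi)\le\lambda^{-1}\big(1+C\lambda'r_0^2\exp(\mathrm{osc}_{\mathbb B(r_0)}V)\big).$$
The oscillation is at most $4r_0^2$, which proves (1).

For (3), take a $\sqrt d$-net $\{z_j\}$ of $\mathbb B(r)$ with at most $(1+2r/\sqrt d)^d$ points. Put $\nu_j=e^{-|x-z_j|^2}\pi$ and $c_j=e^d$. This family is admissible. Each $\nu_j$ is $1$-strongly log-concave, so $\Gamma(\nu_j)=1$. ∎

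*Proof of Corollary 4.6.* Implied constants may depend on $M,a,b$ and $\bar c$, but not on $\bar C$. Proposition 4.4 gives $2\log\Lambda\le\log\Gamma=O(d+\gamma)$. Hence the radius in Theorem 4.5 satisfies
$$R^2=O\big((d+\gamma)(d+\gamma+\log(2n/\epsilon)+\log\bar R)\big)=O(\bar R^2/\bar C).$$
Choose $\bar c$ small, and then $\bar C$ so large that $R\le\bar R$. Then
$$\theta\le C_2\bar c\max\{\epsilon^2,\epsilon/\sqrt\Gamma\}/\bar R^2\le1.$$
Use the first term in (4.2) if $\epsilon\ge\Gamma^{-1/2}$, and the second otherwise. The error is at most $\epsilon$ for all $k\ge500\Gamma\bar R^4/h$. The cost $n+3k$ at the first such $k$ is the stated one. ∎

## C Proof of Technical Lemmas

### C.1 Proof of Lemma A.1

We use two standard inequalities. If $\mathbb E[W\mid U]=0$ and $\xi\sim N(0,I)$ is independent of $U$, then
$$\|U+W\|_r^2\le\|U\|_r^2+(r-1)\|W\|_r^2,\qquad\|U+\sqrt t\,\xi\|_r^2\le\|U\|_r^2+t(d+r-2).$$
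For the first, $v\mapsto\|U+vW\|_r^2$ has zero derivative at $0$. By Hölder's inequality its second derivative is at most $2(r-1)\|W\|_r^2$. The second follows from Itô's formula and Hölder's inequality.

Put $S^2=8\kappa(D+r)$, and suppose that $\|X_l\|_r\le S$ for $l\le k$. For SVRG-LD this gives $\|Y_{k,i}\|_r\le S$ directly. For SAGA-LD, the event that $i$ was last drawn at step $l$ depends only on $I_l,\dots,I_{k-1}$, so it is independent of $X_l$. The law of $Y_{k,i}$ is thus a mixture of laws of earlier iterates, and again $\|Y_{k,i}\|_r\le S$.

By (A.2) and Jensen's inequality, $\|\zeta_k\|_r\le4S$. Since $h\le1/(4\kappa)$, we also have $|x-h\nabla V(x)|^2\le(1-h/\kappa)|x|^2+4hA$. Therefore
$$\begin{aligned}\|X_{k+1}\|_r^2&\le(1-h/\kappa)S^2+4hA+16rh^2S^2+2h(d+r)\\&\le\Big(1-\frac h{2\kappa}\Big)S^2+4h(D+r)=S^2.\end{aligned}$$
Induction from $X_0=0$ finishes the proof. ∎

### C.2 Proof of Lemma A.2

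For a measure $q$, write $\nabla\varphi*(\beta q)(y)=\int\langle\nabla\varphi(y-z),\beta(z)\rangle\,q(\mathrm dz)$. Let $q_0=\bar q_0=\psi_0$ be the point mass at $0$. We repeatedly use $\psi_t*\psi_r=\psi_{t+r}$ and the following two lemmas, proved in Appendix D.

**Lemma C.1.** For $j\in\{0,1,2\}$ and $|v|\le\sqrt{t/d}$, we have $|\nabla^j\varphi_t(y-v)|\le C(d/t)^{j/2}\psi_t(y)$.

**Lemma C.2.** If $c_0$ is small enough, then for $0<t\le s$,
$$\bar q_t=\varphi_t-\int_0^t\nabla\varphi_{t-r}*(\beta\bar q_r)\,\mathrm dr,\tag{C.1}$$
and
$$\bar q_t\le C\psi_t,\qquad|\nabla\bar q_t|\le C\sqrt{d/t}\,\psi_t,\qquad|\mathrm{div}(\beta\bar q_t)|\le CG\sqrt{d/t}\,\psi_t.$$

*Proof of Lemma A.2.* **Step 1: a discrete Duhamel formula.** Put $t_i=ih$ and $v_i=h(\beta(U_i)+\zeta_i)$. Then $|v_i|\le2hG\le\sqrt{h/d}$. Integrating out each $\xi_i$ and telescoping gives, for $1\le k\le N$,
$$q_k(y)=\varphi_{t_k}(y)+\sum_{i<k}\mathbb E\big[\varphi_{t_k-t_i}(y-U_i-v_i)-\varphi_{t_k-t_i}(y-U_i)\big].$$
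By Lemma C.1, the $i$-th summand is at most $ChG\sqrt{d/(t_k-t_i)}\,(\psi_{t_k-t_i}*q_i)(y)$ in absolute value. So if $q_i\le C'\psi_{t_i}$ for $i<k$, then $q_k\le(C+C\sqrt{c_0}\,C')\psi_{t_k}$. For small $c_0$, induction gives $q_k\le C\psi_{t_k}$ for all $k\le N$.

Now expand each summand to second order in $v_i$. The noise $\zeta_i$ drops out of the linear term because it is conditionally centered. The remainder is at most $Ch^2G^2d\,(t_k-t_i)^{-1}\psi_{t_k}(y)$. Thus
$$\Big|q_k-\varphi_{t_k}+h\sum_{i<k}\nabla\varphi_{t_k-t_i}*(\beta q_i)\Big|\le ChG^2d\log(eN)\,\psi_{t_k}.\tag{C.2}$$

**Step 2: a Riemann sum for the diffusion.** Fix $y$ and $t=t_k$. Put $\Phi(r)=\nabla\varphi_{t-r}*(\beta\bar q_r)(y)$. For $r>0$ this also equals $\varphi_{t-r}*\mathrm{div}(\beta\bar q_r)(y)$. Use the first form for $r\le t/2$ and the second for $r>t/2$. Lemmas C.1 and C.2 give
$$|\Phi(r)|\le CG\sqrt{d/t}\,\psi_t(y).$$

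Put $j_r=\nabla\bar q_r-\beta\bar q_r$, so that $|j_r|\le C\sqrt{d/r}\,\psi_r$. The equation $\partial_r\bar q_r=\mathrm{div}\,j_r$ holds weakly. By mollification, it can be tested against the bounded Lipschitz function $\chi_r(z)=\langle\nabla\varphi_{t-r}(y-z),\beta(z)\rangle$. Hence $\Phi$ is locally absolutely continuous on $(0,t)$, with
$$\Phi'(r)=-\Delta\varphi_{t-r}*\mathrm{div}(\beta\bar q_r)(y)-\int\langle\nabla\chi_r,j_r\rangle.$$
Lemma C.1 gives
$$|\Delta\varphi_{t-r}|\le\frac{Cd^2}{t-r}\psi_{t-r},\qquad|\nabla\chi_r(z)|\le\frac{CGd}{t-r}\psi_{t-r}(y-z).$$
Therefore $|\Phi'(r)|\le CGd^{5/2}(t-r)^{-1}r^{-1/2}\psi_t(y)$.

Use the bound on $\Phi$ in the first and last intervals of length $h$, and the bound on $\Phi'$ in the others. This yields
$$\Big|\int_0^t\Phi-h\sum_{i<k}\Phi(t_i)\Big|\le ChGd^{5/2}t^{-1/2}\log(eN)\,\psi_t(y).\tag{C.3}$$

**Step 3: comparison.** Let $e_*=\max_{1\le k\le N}\sqrt{t_k}\,\|(q_k-\bar q_{t_k})/\psi_{t_k}\|_\infty$, which is finite. Combine (C.1), (C.2) and (C.3), and use $q_0=\bar q_0$. We get
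$$e_*\le ChGd^{5/2}\log(eN)+CG\sqrt{ds}\;e_*\max_{k\le N}\sum_{0<i<k}\frac1{\sqrt{i(k-i)}}.$$
The sum is at most $4$, and $G\sqrt{ds}\le\sqrt{c_0}$. For small $c_0$ the last term is at most $e_*/2$, and the claim follows. ∎

### C.3 Proof of Lemma A.3

Put $u=P_tf$. This function lies in the $L^2(\pi)$ domain of $\mathcal L$, is $C^1$ by parabolic regularity, and satisfies $|u|\le e^L$.

**Step 1: an $L^1$ bound on $\mathcal Lu$.** Fix $g$ with $|g|\le1$. By the spectral theorem, $z\mapsto\pi(gP_zf)$ is holomorphic for $\mathrm{Re}\,z>0$. It is continuous and bounded by $e^L$ on the closed half-plane. On the positive real axis it is bounded by $\pi(|f|)\le1$.

The three lines theorem, applied in the variable $\log z$ on each quadrant, gives $|\pi(gP_zf)|\le e^{L|\arg z|}$. On the disc $|z-t|\le t/L$ we have $|\arg z|\le2/L$. Cauchy's estimate then gives $|\pi(g\mathcal Lu)|\le e^2L/t$. Hence
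$$\pi(|\mathcal Lu|)\le\sigma:=8L/t.$$

**Step 2: energy between two levels.** For $v\in\mathbb R$ and $\lambda>0$, let $w=\min\{(u-v)_+,\lambda\}$. Then
$$\int_{\{v<u\le v+\lambda\}}|\nabla u|^2\,\mathrm d\pi=\pi(\langle\nabla u,\nabla w\rangle)=-\pi(w\mathcal Lu)\le\lambda\sigma.\tag{C.4}$$
The bound remains true when the integral on the left is taken against any $\nu\le\pi$.

**Step 3: one piece.** Fix a nonzero $\nu\le\pi$ with $\Gamma(\nu)<\infty$, and let $v$ be a median of $u$ under $\nu$. Then $w$ vanishes on at least half of the mass of $\nu$. Its variance under the normalized measure is therefore at least half its second moment. The Poincaré inequality for $\nu$ and (C.4) give
$$\lambda^2\nu(u-v>\lambda)\le\nu(w^2)\le2\Gamma(\nu)\,\nu(|\nabla w|^2)\le2\Gamma(\nu)\lambda\sigma.$$
By the Cauchy–Schwarz inequality and (C.4),
$$\int_{\{\lambda<u-v\le2\lambda\}}|\nabla u|\,\mathrm d\nu\le\Big(\lambda\sigma\cdot\frac{2\Gamma(\nu)\sigma}{\lambda}\Big)^{1/2}=\sqrt{2\Gamma(\nu)}\,\sigma.$$
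Similarly, the integral over $\{0<u-v\le\sigma\}$ is at most $\sigma$, because $\nu$ has mass at most $1$.

We have $u-v\le2e^L$ and $\sigma\ge e^{-L}$. So $O(L)$ values $\lambda=2^i\sigma$ cover the rest of $\{u>v\}$. The same argument applies to $-u$, and $\nabla u=0$ almost everywhere on $\{u=v\}$. Thus
$$\nu(|\nabla u|)\le C\sqrt{\Gamma(\nu)}\,L^2/t.$$
Apply this to each $\nu_j$ in Definition 4.3, multiply by $c_j$, sum, and take the infimum. ∎

### C.4 Proof of Lemma A.4

Put $\tau=(h/\Gamma)^{10}$. Apply (4.1) to whichever of a set and its complement has $\pi$-mass at most $1/2$. This bounds the total variation distance by $\theta/2+\tau\le\theta$.

Let $S=\{\mathrm d\rho/\mathrm d\pi>3\}$. Then $\rho(S)\le2\pi(S)+\tau\le\frac23\rho(S)+\tau$, so $\rho(S)\le3\tau$. Let $\bar\rho=\rho(\cdot\mid S^c)$. The measure $|\rho-\bar\rho|$ is dominated by $\rho$ and has mass at most $6\tau$.

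The function $f=\mathrm d\bar\rho/\mathrm d\pi-1$ satisfies $|f|\le3$. With $\chi^2=\pi(f^2)$, (4.1) gives
$$\chi^2=\bar\rho(f)-\pi(f)\le\theta\chi+21\tau.$$
Hence $\chi\le\theta+\sqrt{21\tau}\le2\theta$.

We now use two known inequalities:

- $\mathcal W_2^2(\mu,\mu')\le2\int|x|^2\,\mathrm d|\mu-\mu'|$ (Villani, 2009, Theorem 6.15);
- $\mathcal W_2^2(\bar\rho,\pi)\le2C_P(\pi)\chi^2$ (Liu, 2020).

By (A.1), $\pi(|x|^4)\le R^4$. The Cauchy–Schwarz inequality then gives
$$\mathcal W_2^2(\bar\rho,\pi)\le2\min\{R^2\chi,\Gamma\chi^2\},\qquad\mathcal W_2^2(\rho,\bar\rho)\le2R^2\sqrt{6\tau}\le\theta^2.$$
The triangle inequality finishes the proof. ∎

### C.5 Proof of Lemma A.5

The kernel $Q$ has a positive continuous density and the Lyapunov function $1+x^2$. So the chain converges in total variation to a unique invariant law $\pi_h$ (Mattingly et al., 2002).

In Theorem 4.5 we have $R^2\le C\gamma\log(1/h)$, and Proposition 4.4(3) gives $\Lambda(2R)\le CR$. Hence $\theta\le Ch(\gamma\log(1/h))^9\le\sqrt h$. Both (4.1) and Lemma A.1 pass to the limit $\pi_h$.

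**Step 1: the Poisson equation.** Define $w$, up to a constant, by
$$w'(x)=e^{V(x)}\int_{-\infty}^x(f-\pi(f))e^{-V}=-e^{V(x)}\int_x^\infty(f-\pi(f))e^{-V}.$$
Then $\mathcal Lw=f-\pi(f)$. Let $\omega=e^V$ on $[0,x_2]$, and $\omega=1$ elsewhere.

We have $V'(x)\le-c|x|$ for $x<0$ and $V'(x)\ge c(x-x_2)$ for $x>x_2$. Together with $\int e^{-V}\le C$, this gives $|w'|\le C\omega$. Also $|V'(x)|\le|x|$, and the higher derivatives of $V$ are bounded uniformly in $\gamma$. Differentiating $w''=V'w'+f-\pi(f)$ gives
$$|w^{(j)}|\le C(1+|x|)^{j-1}\omega\qquad(1\le j\le6).$$

**Step 2: expansion.** The function $\log\omega$ is $C\sqrt\gamma$-Lipschitz. For $v\in[0,1]$, the map $x\mapsto x-vhV'(x)$ preserves $(-\infty,0]$ and $[x_2,\infty)$. It moves points of $[0,x_2]$ by at most $Ch\sqrt\gamma$. So $\omega\le C\omega(x)e^{C\sqrt{\gamma h}|\xi|}$ along the segment from $x$ to $x-hV'(x)+\sqrt{2h}\,\xi$.

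Taylor's formula with a sixth-order remainder now gives
$$|Qw-w-h\mathcal Lw-h^2\mathcal Bw|\le Ch^3(1+|x|)^{11}\omega,\tag{C.5}$$
where $\mathcal Bw=\frac12V'^2w''-V'w'''+\frac12w''''$.

Any function $g$ with $|g|\le(1+|x|)^{11}\omega$ satisfies
$$\pi(|g|)\le C\gamma^6,\qquad|\pi_h(g)-\pi(g)|\le C\gamma^6h^{1/4}.$$
For the second bound, use (4.1) on $[0,x_2]$, where $|g|\le C\gamma^6\Gamma$. Outside that interval $\omega=1$. There we use the Cauchy–Schwarz inequality, the total variation bound $\theta$, and the 22nd moments from Lemma A.1 and (A.1).

Integrate (C.5) against $\pi_h$. This is allowed because $w$ has linear growth. By invariance,
$$\pi_h(f)-\pi(f)=-h\,\pi(\mathcal Bw)+O(\gamma^6h^{5/4}).$$
Since $h\le\gamma^{-30}$, the remainder is $O(h\gamma^{-3/2})$.

**Step 3: the coefficient.** Write $\pi$ also for the density, and put $g_0=V'^2/4-V''/2$. Using $\pi'=-V'\pi$ and integrating by parts,
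$$\pi(\mathcal Bw)=-\tfrac12\int w'(V''\pi)'=\int w'\pi\,g_0'=-\mathrm{Cov}_\pi(f,g_0).$$
By Laplace's method, the masses of the two wells converge to positive limits $w_0,w_2$. The conditional means of $g_0$ in them converge to $-F''(0)/4$ and $-F''(y_2)/4$. Hence
$$\mathrm{Cov}_\pi(f,g_0)\longrightarrow\tfrac14w_0w_2\big(F''(0)-F''(y_2)\big)\ne0.$$
This proves $|\pi_h(f)-\pi(f)|\ge ch$. ∎

## D Proof of Auxiliary Lemmas in Appendix C

### D.1 Proof of Lemma C.1

Direct differentiation gives $|\nabla^j\varphi_t(z)|\le Ct^{-j/2}(1+|z|/\sqrt t)^j\varphi_t(z)$. Put $z=y-v$ and $r=|y|/\sqrt{dt}$. Then $1+|z|/\sqrt t\le\sqrt d\,(2+r)$ and $|z|^2/t\ge dr^2-2r$. Consequently,
$$\frac{\varphi_t(z)}{\psi_t(y)}\le\Big(1+\frac1d\Big)^{d/2}\exp\Big(-\frac{dr^2}{4(d+1)}+\frac r2\Big)\le\sqrt e\,e^{-r^2/8+r/2}.$$
The function $(2+r)^2e^{-r^2/8+r/2}$ is bounded, which proves the claim. ∎

### D.2 Proof of Lemma C.2

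Apply Itô's formula to $(\varphi_{t-r}*g)(Z_r)$ for smooth compactly supported $g$. This shows that the laws of $Z_t$ satisfy (C.1) as measures.

Let $\mathcal K$ be the integral operator in (C.1). By Lemma C.1, its norm on families of measures that are bounded in total variation on $(0,s]$ is at most $CG\sqrt{ds}\le C\sqrt{c_0}$. So for small $c_0$, (C.1) has only one solution of this kind.

Now consider families of locally Lipschitz functions with finite norm
$$\|q\|_*=\sup_{0<t\le s}\max\Big\{\|q_t/\psi_t\|_\infty,\ \sqrt{t/d}\,\|\nabla q_t/\psi_t\|_\infty\Big\}.$$
For $r\le s$ we have $|\mathrm{div}\,\beta|\le d\le G\sqrt{d/r}$. Hence
$$|\mathrm{div}(\beta q_r)|\le2G\sqrt{d/r}\,\|q\|_*\psi_r.$$
Lemma C.1 gives $|(\mathcal Kq)_t|\le CG\sqrt{dt}\,\|q\|_*\psi_t$ and
$$|\nabla(\mathcal Kq)_t|=\Big|\int_0^t\nabla\varphi_{t-r}*\mathrm{div}(\beta q_r)\,\mathrm dr\Big|\le CGd\,\|q\|_*\psi_t\int_0^t\frac{\mathrm dr}{\sqrt{r(t-r)}}.$$
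Thus $\|\mathcal Kq\|_*\le C\sqrt{c_0}\,\|q\|_*$, and also $\|\varphi\|_*\le C$. For small $c_0$, the Neumann series $\sum_{j\ge0}(-\mathcal K)^j\varphi$ converges in this norm and solves (C.1). By uniqueness it equals $\bar q$, and the three bounds follow. ∎
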